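\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BDn}{\widehat{BD}_n}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}

\title{\bf Geodesic spheres seen from their centers:\\ a short proof of the uniform consistency of DCOPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraiman, Gamboa and Moreno proved that the empirical spherical depth (DCOPS) is uniformly consistent on compact Riemannian manifolds that satisfy a Vapnik--Chervonenkis condition. We give a one--page proof that uses no empirical process theory. It also shows that neither that condition nor compactness is needed. As complements, we prove corrected versions of their theorems on the asymptotic distribution and on functional data. Two examples show that corrections are necessary.
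\end{abstract}

\section{Introduction}

A depth function ranks the points of a space from the most central to the most outlying with respect to a distribution. The half--space depth \cite{tukey}, the simplicial depth \cite{liu} and the spherical depth \cite{elmore} are classical examples in $\mathbb{R}^k$. Much recent work deals with data on manifolds and on metric spaces; see, for instance, \cite{fgm,cfm,geenens,louvet}. In practice the depth is estimated from a sample. To justify the use of the estimated deepest point, one wants the estimate to converge uniformly.

Fraiman, Gamboa and Moreno \cite{fgm} carried the spherical depth to a Riemannian manifold $\M$, under the name DCOPS. Let $B_{xy}$ be the closed ball of radius $d(x,y)/2$ centered at the midpoint of the minimizing geodesic from $x$ to $y$. For iid observations $X_1,X_2,\ldots$ with a density, the depth and its empirical version are
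\begin{equation}\label{def}
BD(p):=\Pr(p\in B_{X_1X_2}),\qquad
\BDn(p):=\binom n2^{-1}\sum_{1\le i<j\le n}\I_{B_{X_iX_j}}(p).
\end{equation}
Their main theorem \cite[Theorem 3.3]{fgm} states that $\BDn\to BD$ uniformly, almost surely, when $\M$ is compact and satisfies a Vapnik--Chervonenkis condition, called \textbf{VC} below. (All our statements about \cite{fgm} refer to the arXiv version dated April 27, 2018.) Their proof has the following ingredients.
\begin{itemize}
\item \textit{Continuity of $BD$.} This rests on the assertion, made without proof, that the sphere bounding $B_{X_1X_2}$ almost surely misses any given point.
\item \textit{Asymptotic equicontinuity of $\BDn$.} This is obtained, for a bounded density, from the law of large numbers for $U$-processes over VC classes of Arcones and Gin\'e \cite[Corollary 3.3]{arcones}.
\item \textit{Convergence on a finite net.} This follows from Hoeffding's inequality for $U$-statistics.
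\end{itemize}
One can also apply the result of Arcones and Gin\'e directly to $\BDn$. That is the shortest earlier route we know, but it leaves all the work to the randomization arguments and VC entropy bounds behind their result. For the related lens depth, Cholaquidis, Fraiman and Moreno \cite{cfm} avoid VC theory. They assume that boundaries of balls have probability zero and invoke the uniformity theorem of Billingsley and Tops{\o}e \cite{bt}.

Our objective is a proof that calls on no uniform limit theorem at all. The idea is to describe a pair of points by its midpoint $m$ and a tangent vector $v$ at $m$, that is, as $(\exp_m(-v),\exp_m(v))$. In these variables, the sphere determined by the pair passes through $q$ exactly when $\Vert v\Vert=d(q,m)$, and this equation visibly defines a null set. The triangle inequality and a finite cover then reduce the theorem to the convergence of finitely many averages, for which a variance bound suffices. The argument works on every complete manifold and for every density.

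The reduction to finitely many averages is the classical bracketing argument of Wald \cite{wald}, Blum \cite{blum} and DeHardt \cite{dehardt}; a version for $U$-processes is in \cite{arcones}. We use the triangle inequality as Geenens, Nieto-Reyes and Francisci \cite[Section 3.3]{geenens} do to prove that the lens depth is continuous, under the hypothesis that boundaries are null. Midpoint variables are a familiar way to parametrize a neighborhood of the diagonal of $\M\times\M$. Our contribution is to use them globally, which proves the null boundary property for DCOPS and makes the other machinery unnecessary.

Section \ref{setup} fixes the setting. Subsection \ref{props} states the consistency theorem and the asymptotic distribution, and Subsection \ref{fda} treats functional data. The examples of Section \ref{examples} show that Theorems 3.4 and 3.5 of \cite{fgm} do not hold as stated. Proofs are collected in the Appendix. The proof of the main theorem is part (A), and it depends only on Section \ref{setup}.

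\section{Data on Riemannian manifolds}\label{setup}

\subsection{The setting}

We keep the standing assumptions of \cite[Section 2.1]{fgm}, except orientability, which is not needed. Thus $\M$ is a connected, complete, smooth Riemannian manifold of dimension $k\ge1$, with distance $d$ and volume measure $\nu$. By the Hopf--Rinow theorem \cite[Chapter 7]{docarmo}, closed bounded sets are compact, any two points are joined by a minimizing geodesic, and the exponential map is defined and smooth on the whole tangent bundle $T\M$.

The observations $X_1,X_2,\ldots$ are iid, and their law $P$ has a density $f_X$ with respect to $\nu$. We write $Q:=P\otimes P$. As in \cite{fgm}, $Q$-almost every pair is joined by only one minimizing geodesic.

\subsection{Geodesic balls and their centers}

Call $z$ a midpoint of $(x,y)$ if $d(x,z)=d(z,y)=d(x,y)/2$; equivalently, $z$ lies halfway along a minimizing geodesic from $x$ to $y$. Let $G$ be the set of pairs with exactly one midpoint, denoted by $m_{xy}$. Since closed bounded sets are compact, the pairs having two midpoints at distance at least $1/j$ form a closed set, and $m_{xy}$ is continuous on $G$. So $G$ is a Borel set, and $Q(G)=1$. Almost surely every pair of observations is in $G$, so the other pairs play no role.

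For $p\in\M$ define a function on $G$ and a subset of $G$ by
\[
u_p(x,y):=d(p,m_{xy})-\tfrac12 d(x,y),\qquad D_p:=\{u_p\le0\}.
\]
Let $Q_n$ be the empirical measure of the $\binom n2$ pairs $(X_i,X_j)$, $1\le i<j\le n$. Then (\ref{def}) reads
\[
BD(p)=Q(D_p),\qquad \BDn(p)=Q_n(D_p).
\]

\section{Limit theorems for DCOPS}

\subsection{Properties on Riemannian manifolds}\label{props}

For comparison, we recall the hypothesis used in \cite{fgm}.

\medskip\noindent
\textbf{Condition VC.} The family $\{D_p:p\in\M\}$ has finite Vapnik--Chervonenkis dimension.

\begin{enumerate}
\item (\textit{Uniform convergence.}) The following is our main result. Theorem 3.3 of \cite{fgm} is the special case in which $\M$ is compact and satisfies \textbf{VC}.

\begin{theorem}\label{main}
In the setting of Section \ref{setup},
\[
\Delta_n:=\sup_{p\in\M}\big|\BDn(p)-BD(p)\big|\longrightarrow0\quad\text{a.s. as } n\to\infty.
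\]
\end{theorem}

\item (\textit{Continuity and the deepest point.}) The regularity properties that \cite{fgm} establishes as steps towards consistency now come out as consequences.

\begin{corollary}\label{cor}
In the setting of Section \ref{setup}:
\begin{enumerate}[label=(\alph*)]
\item $BD$ is uniformly continuous and vanishes at infinity.
\item $\sup_{d(p,q)<\delta}|\BDn(p)-\BDn(q)|\le\gamma(\delta)+2\Delta_n$, where $\gamma$ is the modulus of continuity of $BD$.
\item If $BD$ has a unique maximizer $\theta$, and $\hat\theta_n$ maximizes $\BDn$, then $\hat\theta_n\to\theta$ a.s.
\end{enumerate}
\end{corollary}

\item (\textit{Asymptotic distribution.}) Put $h_p(x):=\Pr(p\in B_{xX_2})$. Let $\ell^\infty(\M)$ be the space of bounded functions on $\M$, with convergence in law understood as in \cite{vw}.

\begin{theorem}\label{clt}
Let $\M$ be compact. Assume that \textbf{VC} holds or that $f_X$ is bounded. Then $n^{1/2}(\BDn-BD)$ converges in law in $\ell^\infty(\M)$ to a tight centered Gaussian process with covariance $4\Cov\big(h_p(X_1),h_q(X_1)\big)$.
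\end{theorem}

Theorem 3.4 of \cite{fgm} gives instead the covariance $4\big(Q(D_p\cap D_q)-Q(D_p)Q(D_q)\big)$, which is incorrect; see Subsection \ref{circle}. Under \textbf{VC}, Theorem \ref{clt} also follows from the general theory in \cite{arcones}. Unlike the proof of Theorem \ref{main}, our proof of this complement does quote the classical Donsker theorems for iid samples.
\end{enumerate}

\subsection{Consistency for functional data}\label{fda}

In a separable Hilbert space $\Hi\neq\{0\}$ the depth is again given by (\ref{def}), and
\[
D_p=\{(x,y):\langle x-p,y-p\rangle\le0\}.
\]
Theorem 3.5 of \cite{fgm} asserts uniform consistency whenever $P$ gives mass zero to every sphere. Subsection \ref{counter} shows that this is false. The statement becomes true when spheres are replaced by hyperplanes.

\begin{theorem}\label{hilb}
Let $P$ be a law on $\Hi$ that gives mass zero to every closed affine hyperplane, and let $BD$ be its depth. Let $P_n\to P$ weakly, and let $\BDn$ be computed from $n$ independent observations with law $P_n$. Then $\sup_{p\in\Hi}|\BDn(p)-BD(p)|\to0$ a.s.
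\end{theorem}

The hypothesis on $P$ holds, for example, for every Gaussian law with injective covariance operator. The choice $P_n=P$ gives the iid case.

\section{Two examples}\label{examples}

\subsection{The limiting variance on the circle}\label{circle}

Let $P$ be uniform on the unit circle. Here $B_{xy}$ is the shorter arc from $x$ to $y$. Condition \textbf{VC} holds, because the endpoints of $l$ arcs divide the circle into at most $4l$ points and open arcs. For $0<d(x,p)<\pi$ we have $h_p(x)=(\pi-d(x,p))/(2\pi)$. So $h_p(X_1)$ is uniform on $[0,1/2]$ and $BD(p)=1/4$. The limiting variance is $4\Var h_p(X_1)=1/12$, whereas the formula of \cite{fgm} gives $3/4$.

\subsection{An inconsistent case for functional data}\label{counter}

Let $e_{-1},e_0,e_1,\ldots$ be orthonormal in $\Hi$. Take $r$ uniform on $[1,2]$ and $\eta,\xi_1,\xi_2,\ldots$ uniform on $\{0,1\}$, all independent. Let $P$ be the law of
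\[
X=\begin{cases} r\,e_{-1} & \text{if }\eta=0,\\[2pt]
r\big(e_0+\sum_{j\ge1}2^{-j}\xi_je_j\big) & \text{if }\eta=1.\end{cases}
\]
Given $\eta$ and the $\xi_j$, the law of $X$ is atomless and carried by a line. A line meets a sphere in at most two points, so $P$ gives mass zero to every sphere.

Put $p_j=2^{-j}e_j$ for $j\ge1$, so that
\[
\langle x-p_j,y-p_j\rangle=\langle x,y\rangle-2^{-j}\langle x+y,e_j\rangle+4^{-j}.
\]
For two observations with the same $\eta$, this is at least $1-3\cdot4^{-j}>0$. For two observations with different $\eta$, it equals $4^{-j}(1-r\xi_j)$, where $r$ and $\xi_j$ belong to the observation with $\eta=1$. This is nonpositive exactly when $\xi_j=1$. Hence $BD(p_j)=1/4$ for every $j$.

Now fix $n\geq 2$ and take an iid sample from $P$. The events ``$\xi_j=0$ for all $n$ observations'', $j\ge1$, are independent and have probability $2^{-n}$. Almost surely one of them occurs, and then $\BDn(p_j)=0$. Therefore, almost surely,
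\[
\sup_{j\ge1}\big|\BDn(p_j)-BD(p_j)\big|\ge\tfrac14\quad\text{for all } n\ge2.
\]
So uniform consistency fails even on the compact set $\{0,p_1,p_2,\ldots\}$. Kuelbs and Zinn \cite{kz} use independent coordinates in a similar way to show that the half--space depth can be inconsistent.

\section{Concluding remarks}

\begin{itemize}
\item Beyond the basic geometry of Section \ref{setup}, the proof of Theorem \ref{main} uses Fubini's theorem, the fact that smooth maps preserve null sets, a finite cover and a variance bound.
\item Condition \textbf{VC} no longer has to be checked manifold by manifold. Noncompact spaces are also covered, including the positive definite matrices used in the simulations of \cite{fgm}.
\item We do not know whether Theorem \ref{clt} holds when \textbf{VC} fails and the density is unbounded.
\end{itemize}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

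\begin{enumerate}[label=(\Alph*)]

\item \textbf{Proof of Theorem \ref{main}.}

\textit{Step 1: $Q(u_q=0)=0$ for every $q\in\M$.} Consider the smooth map
\[
\Phi:T\M\to\M\times\M,\qquad \Phi(m,v)=\big(\exp_m(-v),\exp_m(v)\big).
\]
For $(x,y)\in G$, parametrize a minimizing geodesic from $x$ to $y$ by $[-1,1]$, and let $v$ be its velocity at time $0$. Then $(x,y)=\Phi(m_{xy},v)$ and $\Vert v\Vert=d(x,y)/2$. Hence
\[
\{u_q=0\}\subset\Phi(N),\qquad N:=\{(m,v)\in T\M:\Vert v\Vert=d(q,m)\}.
\]
The closed set $N$ meets each tangent space in a sphere or a point, so it is null by Fubini's theorem. Both $T\M$ and $\M\times\M$ have dimension $2k$. A smooth map between manifolds of equal dimension is locally Lipschitz in charts, and so sends null sets to null sets \cite[Theorem 6.9]{lee}. Thus $\Phi(N)$ is null for $\nu\otimes\nu$, and therefore for $Q$.

\textit{Step 2: $Q_n(A)\to Q(A)$ a.s.\ for each Borel set $A$.} We include the standard argument. Each of the $\binom n2$ indicators averaged in $Q_n(A)$ has mean $Q(A)$, and is uncorrelated with all but at most $2n-3$ of them. Every covariance is at most $1/4$, so
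\[
\Var Q_n(A)\le\frac{2n-3}{4\binom n2}\le\frac1n.
\]
Thus $\sum_{l\ge2}(Q_{l^2}(A)-Q(A))^2$ has finite mean, and $Q_{l^2}(A)\to Q(A)$ a.s. The full sequence has the same limit, because the count $\binom n2Q_n(A)$ is nondecreasing in $n$ and $\binom{(l+1)^2}{2}\big/\binom{l^2}{2}\to1$.

\textit{Step 3: compact $\M$.} Fix $\epsilon>0$. Call a pair of Borel sets $L\subset W$ with $Q(W\setminus L)<\epsilon$ an \textit{$\epsilon$-bracket}, and say that it covers $p$ if $L\subset D_p\subset W$. In that case
\begin{equation}\label{sandwich}
Q_n(L)-Q(L)-\epsilon\le\BDn(p)-BD(p)\le Q_n(W)-Q(W)+\epsilon.
\end{equation}
By Step 1, for each $q$ there is $\delta_q>0$ with $Q(|u_q|\le\delta_q)<\epsilon$. The triangle inequality gives $|u_p-u_q|\le d(p,q)$. So the $\epsilon$-bracket
\[
L_q:=\{u_q\le-\delta_q\},\qquad W_q:=\{u_q\le\delta_q\}
\]
covers every $p$ with $d(p,q)<\delta_q$. By compactness, finitely many of these brackets cover $\M$. Applying Step 2 to the finitely many sets involved, we get from (\ref{sandwich}) that $\limsup_n\Delta_n\le\epsilon$ a.s. Letting $\epsilon\to0$ along a sequence proves the theorem for compact $\M$, and with it Theorem 3.3 of \cite{fgm}.

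\textit{Step 4: noncompact $\M$.} One more bracket suffices. Fix $o\in\M$. If $p\in B_{xy}$, then $d(x,p)\le d(x,y)$, so $d(o,p)\le 2d(o,x)+2d(o,y)$. Hence the pair
\[
L_\infty:=\emptyset,\qquad W_\infty:=\{(x,y):d(o,x)+d(o,y)\ge R/2\}
\]
covers every $p$ with $d(o,p)>R$, and it is an $\epsilon$-bracket for large $R$. The remaining points form a compact set, and we finish as in Step 3. \QEDB

\item \textbf{Proof of Corollary \ref{cor}.}

The brackets in (A) give $|BD(p)-BD(q)|<\epsilon$ for $d(p,q)<\delta_q$, and $BD(p)<\epsilon$ for $d(o,p)>R$. So $BD$ is continuous and vanishes at infinity, which gives (a). Part (b) is the triangle inequality. For (c), uniqueness forces $BD(\theta)>0$. By (a), the supremum of $BD$ outside any neighborhood of $\theta$ is then smaller than $BD(\theta)$. Since $BD(\hat\theta_n)\ge BD(\theta)-2\Delta_n$, the claim follows. \QEDB

\item \textbf{Proof of Theorem \ref{clt}.}

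Let $\rho(p,q)$ be the standard deviation of $\I_{D_p}-\I_{D_q}$ under $Q$. For a signed measure $\mu$ put
\[
\omega_\delta(\mu):=\sup_{\rho(p,q)<\delta}|\mu(D_p)-\mu(D_q)|.
\]
The function $\I_{D_p}(x,y)$ is jointly Borel and $\M$ is Polish. So the random suprema below are universally measurable, and the measurability hypotheses of the results we quote are met.

A family of sets with this measurability is $Q$-Donsker if it has finite VC dimension, or if it is covered by $O(\epsilon^{-a})$ $\epsilon$-brackets for some $a$; see \cite{dudley} and \cite[Theorems 2.5.2, 2.5.6 and 2.6.4]{vw}. The first condition is \textbf{VC}. We check that the second holds when $f_X$ is bounded. As in Step 1, for $\delta\le1$ the set $\{|u_q|\le\delta\}$ lies in the image under $\Phi$ of
\[
\big\{(m,v):\big|\,\Vert v\Vert-d(q,m)\big|\le\delta\big\}.
\]
By Fubini's theorem this set has volume $O(\delta)$, uniformly in $q$. It lies in the compact set $\{\Vert v\Vert\le\operatorname{diam}\M+1\}$, where the Jacobian of $\Phi$ is bounded. So $Q(|u_q|\le\delta)\le C\delta$ with $C$ independent of $q$. For small $\epsilon$ we may then take $\delta_q=\epsilon/(2C)$ in Step 3, and $O(\epsilon^{-k})$ balls of this radius cover $\M$.

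Let $Q'_l$ be the empirical measure of $l$ independent pairs with law $Q$. The Donsker property implies \cite[Corollary 2.3.12]{vw} that $(\M,\rho)$ is totally bounded and that
\begin{equation}\label{equi}
\lim_{\delta\to0}\limsup_{l\to\infty}\sqrt l\;\E\,\omega_\delta(Q'_l-Q)=0.
\end{equation}
We transfer this to $Q_n$ by Hoeffding's averaging device \cite[Section 5]{h63}, applied to suprema as in \cite{clv}. Let $l=\lfloor n/2\rfloor$. On symmetric sets such as $D_p$, the measure $Q_n$ is the average, over all permutations $\sigma$ of $\{1,\ldots,n\}$, of the empirical measures of the pairs $(X_{\sigma(2i-1)},X_{\sigma(2i)})$, $i\le l$. Each of these has the law of $Q'_l$. Since $\omega_\delta$ is a seminorm and $n\le3l$,
\[
\sqrt n\;\E\,\omega_\delta(Q_n-Q)\le\sqrt{3l}\;\E\,\omega_\delta(Q'_l-Q).
\]
By (\ref{equi}), the process $n^{1/2}(\BDn-BD)$ is asymptotically uniformly $\rho$-equicontinuous in probability.

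Hoeffding's central limit theorem \cite[Theorem 7.1]{h48} states that finitely many centered $U$-statistics of order two with bounded symmetric kernels, multiplied by $n^{1/2}$, are jointly asymptotically normal. Their limiting covariances are four times those of the conditional means of the kernels given $X_1$. Here these conditional means are the $h_p(X_1)$. Convergence of the finite dimensional laws, total boundedness and asymptotic equicontinuity together give convergence in law to a tight limit \cite[Theorems 1.5.4 and 1.5.7]{vw}. \QEDB

\item \textbf{Proof of Theorem \ref{hilb}.}

Let $Q=P\otimes P$ and fix $\epsilon>0$. We cover $\Hi$ by finitely many $\epsilon$-brackets of symmetric sets, with $L$ open and $W$ closed. The bracket of Step 4, with $o=0$, is of this kind and covers all $p$ with $\Vert p\Vert>R$.

For the other points, let $T=\{(b,s):\Vert b\Vert\le R,\ 0\le s\le R^2\}$, with the weak topology in $b$. This space is compact and metrizable. For $t=(b,s)\in T$ put
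\[
w_t(x,y):=\langle x,y\rangle-\langle b,x+y\rangle+s.
\]
This is continuous in $t$, and $D_p=\{w_t\le0\}$ for $t=(p,\Vert p\Vert^2)$. For $x\ne b$, the set $\{y:w_t(x,y)=0\}$ is a hyperplane. Also $P(\{b\})=0$, because $b$ lies in a hyperplane. So $Q(w_t=0)=0$ by Fubini's theorem.

Let $V$ be an open ball of $T$ centered at $t$, and put
\[
L:=\Big\{\sup_{t'\in V}w_{t'}<0\Big\},\qquad W:=\Big\{\inf_{t'\in V}w_{t'}\le0\Big\}.
\]
This pair covers every $p$ with $(p,\Vert p\Vert^2)\in V$. The functions $w_{t'}(x,y)-\langle x,y\rangle$ are $R$-Lipschitz in $x$ and in $y$. So the supremum and the infimum are continuous, $L$ is open and $W$ is closed. As $V$ shrinks to $t$, the sets $W\setminus L$ decrease to a subset of $\{w_t=0\}$. Hence $(L,W)$ is an $\epsilon$-bracket when $V$ is small, and the compactness of $T$ gives the finite cover.

For a symmetric Borel set $A$ and $a>0$, Hoeffding's inequality \cite[Section 5]{h63} reads
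\[
\Pr\big(|Q_n(A)-(P_n\otimes P_n)(A)|>a\big)\le2e^{-2\lfloor n/2\rfloor a^2}.
\]
By the Borel--Cantelli lemma, $Q_n(A)-(P_n\otimes P_n)(A)\to0$ a.s. Since $P_n\otimes P_n\to Q$ weakly, the portmanteau theorem gives, almost surely and for each of our brackets,
\[
\liminf_nQ_n(L)\ge Q(L),\qquad\limsup_nQ_n(W)\le Q(W).
\]
Now (\ref{sandwich}) yields $\limsup_n\sup_p|\BDn(p)-BD(p)|\le\epsilon$ a.s., and we let $\epsilon\to0$ along a sequence. \QEDB
\end{enumerate}

\end{document}
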